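\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{The Exact Price of Near-Fairness in Machine Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A scheduling mechanism is {\em $\e$-fair} if the expected completion time of each job is at most $1+\e$ times its value under uniformly random assignment and ordering. For total completion time on identical machines, Niu, Totschnig and Vetta bounded the price of this requirement by $\frac{1}{4\e}+1+\frac{\e}{4}$, and gave a lower bound of $\frac{1}{4\e}+\frac12$ for priority mechanisms. We prove that, for every $0<\e<1$ and every number of identical machines, the price over all mechanisms is exactly $\rho=\frac{(1+\e)^2}{4\e}$. The upper bound holds job by job: given any target schedule, an $\e$-fair lottery completes each job, in expectation, within $\rho$ times its target time. It therefore covers weighted jobs. The job-by-job guarantee holds on related machines for all $0<\e<1$, and on unrelated machines for $\e\le\frac{3}{20}$. Finally, for unweighted jobs on identical machines and $\e\le\frac3{20}$, the price remains $\rho$ when fairness is measured against every dispatching policy that cannot see the job it is placing, including adaptive policies.
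\end{abstract}

\section{Introduction}\label{sec:intro}
An algorithm that ignores who its users are is easy to defend against a charge of bias. It can also be very wasteful. A machine that serves $n$ jobs in random order treats them all alike, yet their total completion time may be $\Omega(n)$ times the optimum. Niu, Totschnig and Vetta~\cite{NTV22} proposed a compromise. The scheduler may inspect the jobs, provided that no job is more than an $\e$ fraction worse off than under the random rule. They showed that, on identical machines, the loss in social cost then falls to a factor of order $1/\e$.

But what exactly must be paid, and who pays it? The upper and lower bounds in~\cite{NTV22} do not meet, and the lower bound concerns only one family of mechanisms. The efficacy guarantee concerns only the unweighted sum of completion times, so it offers nothing to a job that is both long and urgent. One may also suspect that the guarantee depends on the machines being identical, or on the random rule being an easy benchmark to match.

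We determine the exact price and show that, for small $\e$, none of these features affects it. Throughout the paper $0<\e<1$ and
\[
\rho\ =\ \frac{(1+\e)^2}{4\e}\ =\ \frac1{4\e}+\frac12+\frac{\e}{4}.
\]
The constant has a simple source. If a machine never lends more than a $1/\rho$ share of its capacity to privileged jobs, then its remaining work is done, on average, by $1+\e$ times the midpoint of its total load. This holds however the privileged jobs are chosen.

\subsection{Overview and Results}
Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} sets out the model. In Section~\ref{sec:reserve} we introduce {\em reservation mechanisms}, which turn the observation above into a lottery over non-preemptive schedules.

In Section~\ref{sec:exact} we apply them to identical and related machines. For any target schedule we obtain an $\e$-fair lottery in which every job has expected completion time at most $\rho$ times its target time (Theorem~\ref{thm:related}). We then prove that no $\e$-fair mechanism has efficacy ratio below $\rho$, even for unweighted jobs on any fixed number of identical machines (Theorem~\ref{thm:lower}). This closes the gap in~\cite{NTV22}.

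Section~\ref{sec:unrelated} treats unrelated machines. The job-by-job factor becomes $\max\{\rho,\frac{\rho}{2}+\frac{11}{10}\}$, which equals $\rho$ when $\e\le\frac3{20}$ (Theorem~\ref{thm:unrelated}). An example shows that some restriction on $\e$ is needed for the job-by-job factor $\rho$.

In Section~\ref{sec:blind} we return to unweighted jobs on identical machines and strengthen the benchmark. One mechanism is $\e$-fair with respect to all blind dispatching policies at once and has efficacy ratio at most $\max\{\rho,2+\e\}$. Again this equals $\rho$ when $\e\le\frac3{20}$ (Theorem~\ref{thm:blind}).

\section{Background and Related Work}\label{sec:background}
The price of fairness is due to Bertsimas et al.~\cite{BFT11} and Caragiannis et al.~\cite{CKK12}. In scheduling it has been studied for two agents who share a machine~\cite{ACN19}, and for makespan when the machines are the agents~\cite{FGN25}. Those works use other notions of fairness.

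The closest work is that of Niu, Totschnig and Vetta~\cite{NTV22}, whose model we adopt. Their Pareto mechanisms run the $k$ smallest jobs first and the others in random order. If the first $k$ jobs form an $\e$ fraction of the total size, this is $\e$-fair with efficacy ratio at most $\rho+\frac12$; the expression $\rho$ already occurs in their calculation. They extend the bound to identical machines, and give a lower bound of $\rho-\frac{\e}{4}$ for mechanisms based on priority groups. We know of no later improvement. Our lower bound modifies their instance, and the mechanism of Section~\ref{sec:blind} randomizes over a multiple-machine variant of their schedules.

Several of our tools are standard. We use Queyranne's description of the single-machine polyhedron~\cite{Que93}, mean busy times as in Goemans~\cite{Goe97}, and independent random assignment as in Schulz and Skutella~\cite{SS02} and Skutella~\cite{Sku01}. Dividing capacity between two schedules is a familiar way to combine their guarantees; see Purohit et al.~\cite{PSK18}. Used directly, it gives the pair of factors $1+\e$ and $1+\frac1\e$, and the latter is about $4\rho$ for small $\e$. Switching between two schedules at a breakpoint, and optimizing the distribution of that breakpoint, goes back to Stein and Wein~\cite{SW97} and Aslam et al.~\cite{ARSY99}. Lastly, the optimality of joining the least workload is classical in queueing theory; see Foss and Chernova~\cite{FC01}. Lemma~\ref{lem:list} is a finite version of that fact.

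\section{The Scheduling Model}\label{sec:model}
There is a set $J$ of $n$ jobs, each owned by one agent, and there are $m$ machines. Job $j$ takes time $p_{ij}>0$ on machine $i$. Its {\em size} is $d_j=\frac1m\sum_i p_{ij}$, and $D=\sum_j d_j$. The machines are {\em identical} if $p_{ij}=d_j$, and {\em related} if $p_{ij}=d_j/s_i$ for speeds $s_i$ normalized so that $\frac1m\sum_i 1/s_i=1$. In general they are {\em unrelated}.

A mechanism $\A$ outputs a lottery over non-preemptive schedules. We write $c_j(\A)$ for the expected completion time of job $j$ and $c(\A)=\sum_j c_j(\A)$ for the social cost. The {\em efficacy ratio} of $\A$ is the supremum over instances of $c(\A)/c(\A^*)$, where $\A^*$ minimizes social cost.

\subsection{Fair Benchmarks}
Let $q$ be a positive probability vector on the machines. Send each job independently to machine $i$ with probability $q_i$, and order each machine uniformly at random. Job $j$ then has expected completion time
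\begin{equation}\label{eq:bq}
b_j(q)\ =\ \sum_i q_i\Big(p_{ij}+\frac12\sum_{k\ne j}q_ip_{ik}\Big)
\ =\ \frac12\sum_i q_i^2\sum_{k\in J}p_{ik}+\sum_i q_i\Big(1-\frac{q_i}2\Big)p_{ij}.
\end{equation}
The benchmark $\A^f$ used in~\cite{NTV22} is the uniform case $q_i=1/m$, for which
\begin{equation}\label{eq:b}
c_j(\A^f)\ =\ b_j\ :=\ d_j+\frac{D-d_j}{2m}.
\end{equation}
A mechanism is {\em $\e$-fair} if $c_j(\A)\le(1+\e)b_j$ for every job in every instance. The {\em price of $\e$-fairness} is the least efficacy ratio of such a mechanism.

\subsection{Target Schedules}
We will measure efficacy at the level of the individual as well. A {\em target} is any non-preemptive schedule. Let $C^*_j$ be the completion time of job $j$ in the target, and let $p_j^*\le C_j^*$ be its processing time there. Our aim is a lottery with
\begin{equation}\label{eq:goal}
c_j(\A)\ \le\ \min\big\{(1+\e)\,b_j,\ R\cdot C_j^*\big\}\qquad\text{for every job } j.
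\end{equation}
With an optimal target, (\ref{eq:goal}) gives an $\e$-fair mechanism of efficacy ratio at most $R$. Such a target can be found in polynomial time, even on unrelated machines~\cite{Hor73}. Likewise, a target that is optimal for a nonnegatively weighted sum of completion times gives ratio at most $R$ for that objective.

\section{Reservation Mechanisms}\label{sec:reserve}
We first design a schedule in which jobs may be divided freely. Then we convert it into a lottery.

\subsection{Fluid Schedules}
A {\em fluid schedule} for a set of jobs consists of step functions $r_{ij}(t)\ge0$ on $t\ge 0$, of bounded support, with $\sum_j r_{ij}(t)\le1$ for all $i$ and $t$. Here $r_{ij}(t)$ is the share of machine $i$ given to job $j$ at time $t$. The fraction of job $j$ done on machine $i$ is $y_{ij}=\int r_{ij}(t)\,dt/p_{ij}$, and we require $\sum_i y_{ij}=1$. A job may use several machines at once. The {\em work} spent on job $j$ is $\sum_i y_{ij}p_{ij}$, and its {\em mean busy time} is
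\[
M_j\ =\ \int t\,\sum_i\frac{r_{ij}(t)}{p_{ij}}\,dt .
\]
For example, the target is a fluid schedule with $M_j=C_j^*-p_j^*/2$.

We need the following theorem of Queyranne~\cite{Que93}. Take jobs of lengths $a_j>0$ on one machine, and a vector $C$ such that
\begin{equation}\label{eq:que}
\sum_{j\in S}a_jC_j\ \ge\ \frac12\Big(\sum_{j\in S}a_j\Big)^2+\frac12\sum_{j\in S}a_j^2\qquad\text{for every set } S.
\end{equation}
Then $C$ dominates a convex combination of the completion time vectors of permutations. Linear optimization over this polyhedron is done by sorting, so the combination can be found in polynomial time~\cite{GLS88}; see also~\cite{HMU16}.

\begin{lemma}\label{lem:round}
For every fluid schedule there is a lottery $\A$ with
$c_j(\A)\le M_j+\sum_i y_{ij}\big(1-\frac{y_{ij}}2\big)p_{ij}$ for every job $j$.
\end{lemma}
\begin{proof}
Fix a machine $i$. For each job with $y_{ij}>0$, form a piece of length $a_j=y_{ij}p_{ij}$ and put $\mu_{ij}=\int t\,r_{ij}(t)\,dt/a_j$. The machine works at rate at most one, so $\sum_{j\in S}a_j\mu_{ij}\ge\frac12(\sum_{j\in S}a_j)^2$ for every $S$. Thus $C_j=\mu_{ij}+a_j/2$ satisfies~(\ref{eq:que}), and there is a random order $\prec_i$ of the pieces with
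\[
\sum_{k\ne j}\Pr[k\prec_i j]\,y_{ik}p_{ik}\ \le\ \mu_{ij}-\frac{y_{ij}p_{ij}}2 .
\]
Assign job $j$ to machine $i$ with probability $y_{ij}$, independently of the other jobs and of the orders. Machine $i$ runs its jobs in the order $\prec_i$. Given that $j$ goes to $i$, its expected completion time is at most $p_{ij}+\mu_{ij}-y_{ij}p_{ij}/2$. Now average over $i$, using $\sum_i y_{ij}\mu_{ij}=M_j$.
\qed
\end{proof}

\subsection{The Cost of a Reservation}
The next lemma is where $\rho$ comes from.

\begin{lemma}\label{lem:key}
Suppose that a share of at most $1/\rho$ of a machine is reserved at each time, and that the reserved work totals $X$. Process a further $W>0$ units of work, using all of the unreserved capacity from time $0$ until they are finished. The average time at which these units are processed is at most $(1+\e)\frac{W+X}{2}$.
\end{lemma}
\begin{proof}
Set $\theta=\frac{1-\e}{2}$, so that $\rho-1=\theta^2/\e$. Let $t(s)$ be the time at which a fraction $s$ of the further work is complete. The unreserved share is always at least $1-1/\rho$, and only $X$ units are reserved in all. Hence
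\[
t(s)\ \le\ \frac{sW}{1-1/\rho}\ =\ sW+\frac{\e}{\theta^2}\,sW
\qquad\text{and}\qquad t(s)\ \le\ sW+X .
\]
Use the first bound for $s\le\theta$ and the second for $s>\theta$. This gives
\[
\int_0^1t(s)\,ds\ \le\ \frac W2+\frac{\e W}{2}+(1-\theta)X\ =\ (1+\e)\frac{W+X}2 ,
\]
as required.
\qed
\end{proof}

A {\em reservation mechanism} is specified by a vector $q$, a set $P\subseteq J$ of {\em privileged} jobs, and a fluid schedule $r$ for $P$. It has three steps.
\begin{enumerate}
\item Slow $r$ down by a factor $\rho$: job $j\in P$ receives the share $r_{ij}(t/\rho)/\rho$ of machine $i$ at time $t$.
\item Place a fraction $q_i$ of each job $j\notin P$ on machine $i$. These jobs divide all of the remaining capacity of machine $i$ in proportion to $p_{ij}$ until they finish.
\item Round the resulting fluid schedule by Lemma~\ref{lem:round}.
\end{enumerate}

\begin{lemma}\label{lem:reserve}
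Let $y_{ij}$ and $M_j$ be the fractions and mean busy times of $r$. Suppose that
\begin{equation}\label{eq:budget}
\sum_i q_i\sum_{j\in P}y_{ij}p_{ij}\ \le\ \sum_i q_i^2\sum_{j\in P}p_{ij}.
\end{equation}
Then the reservation mechanism $\A$ satisfies
\[
c_j(\A)\le\rho M_j+\sum_i y_{ij}\Big(1-\frac{y_{ij}}2\Big)p_{ij}\quad\text{for } j\in P,
\qquad c_j(\A)\le(1+\e)\,b_j(q)\quad\text{for } j\notin P.
\]
\end{lemma}
\begin{proof}
Step 1 preserves each $y_{ij}$ and multiplies each $M_j$ by $\rho$. So the first bound is Lemma~\ref{lem:round}.

For the second, apply Lemma~\ref{lem:key} to machine $i$ with $X_i=\sum_{k\in P}y_{ik}p_{ik}$ and $W_i=q_i\sum_{k\notin P}p_{ik}$. The unprivileged jobs on a machine progress in proportion, so each has the same average processing time there as their combined work. By~(\ref{eq:budget}), the mean busy time of a job $j\notin P$ is therefore at most
\[
\frac{1+\e}{2}\sum_i q_i(W_i+X_i)\ \le\ \frac{1+\e}{2}\sum_i q_i^2\sum_{k\in J}p_{ik}.
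\]
Rounding adds at most $\sum_i q_i(1-q_i/2)p_{ij}$. By~(\ref{eq:bq}), the total is at most $(1+\e)b_j(q)$.
\qed
\end{proof}

\section{The Exact Price of Fairness}\label{sec:exact}
Lemma~\ref{lem:reserve} leaves us free to choose $P$. We privilege exactly those jobs for which the efficacy requirement is the more demanding of the two.

\subsection{The Efficacy Ratio}
\begin{theorem}\label{thm:related}
Let $0<\e<1$ and let the machines be identical or related. For every target there is a lottery $\A$ with
\[
c_j(\A)\ \le\ \min\big\{(1+\e)\,b_j,\ \rho\, C_j^*\big\}\qquad\text{for every job } j.
\]
In particular, there is an $\e$-fair mechanism with efficacy ratio at most $\rho$.
\end{theorem}
\begin{proof}
Let $\sigma=\sum_i s_i$ and $q_i=s_i/\sigma$. The normalization of the speeds and the Cauchy--Schwarz inequality give $\sigma\ge m$. From~(\ref{eq:bq}) we obtain $b_j(q)=\frac m\sigma b_j\le b_j$.

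Put $P=\{j:\rho C_j^*\le(1+\e)b_j(q)\}$, and let $r$ be the target with all other jobs deleted. Since $q_ip_{ij}=d_j/\sigma$ on every machine, both sides of~(\ref{eq:budget}) equal $\sum_{j\in P}d_j/\sigma$. Thus Lemma~\ref{lem:reserve} applies. A job $j\in P$ has
\[
c_j(\A)\ \le\ \rho\Big(C_j^*-\frac{p_j^*}2\Big)+\frac{p_j^*}2\ \le\ \rho C_j^*\ \le\ (1+\e)b_j(q).
\]
A job $j\notin P$ has $c_j(\A)\le(1+\e)b_j(q)<\rho C_j^*$.
\qed
\end{proof}

The proof gives fairness even against the rule that picks machines in proportion to their speeds. For rational data and a given target, the construction takes polynomial time.

\subsection{A Lower Bound for All Mechanisms}
The lower bound in~\cite{NTV22} uses many small jobs and one large job. We cut the large job into pieces, which removes the slack that its own size gives it in~(\ref{eq:b}). A conservation inequality then handles all lotteries at once.

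\begin{theorem}\label{thm:lower}
For every $0<\e<1$ and $m\ge1$, every $\e$-fair mechanism on $m$ identical machines has efficacy ratio at least $\rho$. This holds even if the mechanism may preempt jobs.
\end{theorem}
\begin{proof}
Let $x=\frac{2\e}{1+\e}$ and let $N$ be a large multiple of $m$. Take $N^2$ small jobs of size $mx/N^2$ and $N$ large jobs of size $m(1-x)/N$. Then $D=m$. Spreading both kinds evenly, with the small jobs first, shows that
\[
c(\A^*)\ \le\ \frac x2(N^2+m)+N .
\]
In any schedule, work is done at total rate at most $m$, and the work of job $j$ is done by its completion time $C_j$. Hence $\sum_j d_jC_j\ge D^2/(2m)=m/2$. Let $\alpha$ and $\beta$ be the averages of $c_j(\A)$ over the small jobs and the large jobs, respectively. Taking expectations gives
\[
x\alpha+(1-x)\beta\ \ge\ \frac12 .
\]
Fairness gives $\beta\le(1+\e)(\frac12+\frac mN)$. Since $(1-x)(1+\e)=1-\e$, we deduce that $x\alpha\ge\frac\e2-\frac mN$. Finally $c(\A)\ge N^2\alpha$. Letting $N\to\infty$, the efficacy ratio is at least $\e/x^2=\rho$.
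\qed
\end{proof}

\begin{corollary}
For every $0<\e<1$ and $m\ge 1$, the price of $\e$-fairness on $m$ identical machines is exactly $\frac{(1+\e)^2}{4\e}$.
\end{corollary}

\section{Scheduling on Unrelated Machines}\label{sec:unrelated}
On unrelated machines we take $q$ uniform. Condition~(\ref{eq:budget}) then says that the total work spent on $P$ is at most $\sum_{j\in P}d_j$. The target can violate this, since it may put a job on a slow machine to avoid a queue. Moving the job elsewhere carries a different risk: if the work spent on it grows, so does its rounding loss in Lemma~\ref{lem:round}.

We show that the target can always be repaired. Every job keeps its rate of progress, the total work meets the budget, and the work spent on any one job grows by at most a tenth.

\subsection{Rebalancing the Target}
We begin with an elementary inequality.

\begin{lemma}\label{lem:pair}
If $\beta,\beta'\ge1$ and $v,v'\ge0$, then
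$\displaystyle \frac{\beta+v}{\beta'+v}+\frac{\beta'+v'}{\beta+v'}+\frac{v+v'}{10}\ge2$.
\end{lemma}
\begin{proof}
By symmetry assume $\gamma=\beta/\beta'\ge1$. Let $z=\sqrt{1+v/\beta'}$. The first term equals $1+(\gamma-1)/z^2$, the second is at least $1/\gamma$, and the third is at least $(z^2-1)/10$. Also $\gamma/z^2+1/\gamma\ge2/z$. So, with $t=z-1\ge0$, the left side exceeds $2$ by at least
\[
\frac{z^2-1}{10}-\frac{(z-1)^2}{z^2}\ =\ \frac{t\,(t^3+4t^2-5t+2)}{10z^2}.
\]
This is nonnegative because $4t^2-5t+2$ has negative discriminant.
\qed
\end{proof}

The next lemma describes a single instant of the target. The set $I$ consists of the busy machines. The number $a_{ik}$ is the processing time on machine $i$ of the job now running on machine $k$, relative to its processing time on $k$.

\begin{lemma}\label{lem:slice}
Let $I\subseteq[m]$, and let $a_{ik}>0$ for $i\in[m]$ and $k\in I$, with $a_{kk}=1$. Put $u_k=\frac1m\sum_i a_{ik}$. There are numbers $f_{ik}\ge0$, with $\sum_i f_{ik}=1$ for each $k\in I$, such that
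\[
\text{\rm(a) }\sum_{k\in I}a_{ik}f_{ik}\le1\ \ \forall i,\qquad
\text{\rm(b) }\sum_i a_{ik}f_{ik}\le\frac{11}{10}\ \ \forall k\in I,\qquad
\text{\rm(c) }\sum_{k\in I}\sum_i a_{ik}f_{ik}\le\sum_{k\in I}u_k .
\]
\end{lemma}
\begin{proof}
Suppose not. By linear programming duality there are multipliers $\pi_i,v_k,\lambda\ge0$ for (a), (b) and (c) with
\[
\sum_{k\in I}\min_i\, a_{ik}(\lambda+\pi_i+v_k)\ >\ \sum_i\pi_i+\frac{11}{10}\sum_{k\in I}v_k+\lambda\sum_{k\in I}u_k .
\]
The inequality is strict, so we may assume $\lambda>0$ and then scale to $\lambda=1$. Put $\beta_i=1+\pi_i$ and $\alpha_k=\min_i a_{ik}(\beta_i+v_k)$. Thus
\begin{equation}\label{eq:dual}
\sum_{k\in I}\Big(\alpha_k-u_k-\frac{11}{10}v_k\Big)\ >\ \sum_i\beta_i-m .
\end{equation}
By definition $a_{ik}\ge\alpha_k/(\beta_i+v_k)$ for every $i$. Taking $i=k$ gives $\alpha_k\le\beta_k+v_k$. Since every $\beta_i\ge1$, the number $1-\frac1m\sum_i\frac1{\beta_i+v_k}$ is nonnegative. Consequently
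\begin{equation}\label{eq:term}
\alpha_k-u_k-\frac{11}{10}v_k
\ \le\ (\beta_k+v_k)\Big(1-\frac1m\sum_i\frac1{\beta_i+v_k}\Big)-\frac{11}{10}v_k
\ =\ \beta_k-\frac1m\sum_i h_{ik},
\end{equation}
where $h_{ik}=\frac{\beta_k+v_k}{\beta_i+v_k}+\frac{v_k}{10}$.

For $k\notin I$, set $v_k=0$ and define $h_{ik}$ by the same formula. The right side of~(\ref{eq:term}) is then nonnegative. So the left side of~(\ref{eq:dual}) is at most $\sum_{k\in[m]}\beta_k-\frac1m\sum_{i,k\in[m]}h_{ik}$. Lemma~\ref{lem:pair} gives $h_{ik}+h_{ki}\ge2$ for all $i$ and $k$, whence $\sum_{i,k}h_{ik}\ge m^2$. This contradicts~(\ref{eq:dual}).
\qed
\end{proof}

\subsection{The Efficacy Ratio for Unrelated Machines}
\begin{theorem}\label{thm:unrelated}
Let $0<\e<1$ and $R=\max\{\rho,\frac\rho2+\frac{11}{10}\}$. For every target on unrelated machines there is a lottery $\A$ with $c_j(\A)\le\min\{(1+\e)b_j,\,R\,C_j^*\}$ for every job $j$. If $\e\le\frac3{20}$ then $R=\rho$, and the price of $\e$-fairness on unrelated machines is exactly $\rho$.
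\end{theorem}
\begin{proof}
Put $P=\{j:RC_j^*\le(1+\e)b_j\}$ and delete all other jobs from the target. Cut time at the start and completion times of the remaining jobs. In one of the resulting intervals, let $I$ be the set of busy machines and let $j(k)$ be the job on machine $k\in I$. Apply Lemma~\ref{lem:slice} with $a_{ik}=p_{i,j(k)}/p^*_{j(k)}$, and set $r_{i,j(k)}(t)=a_{ik}f_{ik}$ throughout the interval.

By (a), no machine exceeds its capacity. Whenever job $j$ runs in the target, it now progresses at rate $\sum_i r_{ij}(t)/p_{ij}=1/p_j^*$. Thus $r$ is a fluid schedule for $P$ with $M_j=C_j^*-p_j^*/2$. Job $j$ runs for time $p_j^*$, so by (b) the work spent on it is at most $\frac{11}{10}p_j^*$. Finally $u_k=d_{j(k)}/p^*_{j(k)}$, so integrating (c) over time bounds the total work by $\sum_{j\in P}d_j$. This is~(\ref{eq:budget}) for uniform $q$.

By Lemma~\ref{lem:reserve}, a job $j\notin P$ has $c_j(\A)\le(1+\e)b_j<RC_j^*$. Since $0<p_j^*\le C_j^*$, a job $j\in P$ has
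\[
c_j(\A)\ \le\ \rho C_j^*+\Big(\frac{11}{10}-\frac\rho2\Big)p_j^*\ \le\ RC_j^*\ \le\ (1+\e)b_j .
\]
The function $\rho$ decreases on $(0,1)$ and equals $\frac{529}{240}>\frac{11}5$ at $\e=\frac3{20}$. So $R=\rho$ for $\e\le\frac3{20}$. The matching lower bound is Theorem~\ref{thm:lower}.
\qed
\end{proof}

The construction solves one linear program in each of at most $2n$ intervals, so it also takes polynomial time once the target is given. The job-by-job factor $\rho$ cannot be extended to all $\e$.

\begin{quote}
{\tt Example I.} Take two machines and three jobs, with processing times $(10,11)$, $(1,10)$ and $(1,1)$. Then $b_3=5$. The target starts job 1 on the first machine and job 2 on the second, so $C_1^*=C_2^*=10$. Every schedule without idle time has either $C_1\ge11$, or $C_1=10$ and $C_2\ge11$, or $C_1=C_2=10$ and $C_3\ge11$. In each case $100C_1+10C_2+C_3\ge1111$, and idle time only increases this sum. So a lottery satisfying~(\ref{eq:goal}) needs $1100R+10\ge1111$. This fails for $R=\rho$ when $\e\ge0.95$.
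\end{quote}

\section{Fairness against Every Blind Policy}\label{sec:blind}
In this section the machines are identical and the objective is the unweighted social cost. The benchmark $\A^f$ is meant in~\cite{NTV22} to represent the best mechanism that uses no type data. On several machines, however, such mechanisms can do better.

\begin{quote}
{\tt Example II.} Take two machines and two jobs, of sizes $1$ and $L$. The first job has $b_1=1+L/4$. Giving each job its own machine requires no knowledge of the sizes and completes that job at time $1$.
\end{quote}

A {\em blind policy} receives the jobs in uniformly random order. It must choose a machine for the next job before seeing that job, and the job is appended to the chosen machine. The choice may be random, and may depend on the names and sizes of all jobs placed so far. Examples are $\A^f$, dealing the jobs out cyclically, and {\em list scheduling}, which always chooses a least loaded machine.

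\subsection{The Best Blind Policy}
Let $S$ be a set of $s$ jobs, where we now allow size zero. Present these jobs in random order, followed by one extra job called the {\em probe}. The {\em value} of a policy is the expected average of the $s+1$ start times. Let $w(S)$ be the value of list scheduling.

\begin{lemma}\label{lem:list}
Every blind policy has value at least $w(S)$. Moreover, under every blind policy for $J$, job $j$ has expected completion time at least $\ell_j:=d_j+w(J\setminus j)$, with equality for list scheduling.
\end{lemma}
\begin{proof}
We show that, from any initial loads, every least loaded machine is an optimal next choice. Use induction on the number of jobs left. The claim is clear when only the probe remains. Otherwise let machine 1 be least loaded, and suppose an optimal policy first chooses another machine, say 2. By induction we may assume its second choice is machine 1. Exchange the two choices. The sum of the first two start times is unchanged. If the second job is the probe, nothing else is counted. If it is not, the first two jobs form a uniformly random ordered pair, so the loads and the remaining set have the same joint distribution as before. Hence machine 1 is also an optimal first choice.

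Now fix $j$. Its position in the random order of $J$ is uniform. Given that the position is $t$, its predecessors are a uniformly random sequence of $t-1$ jobs from $J\setminus j$. Its start time is then distributed as the $t$-th start time of the same policy on $J\setminus j$ followed by a probe. So its expected start time is the value of the policy on $J\setminus j$.
\qed
\end{proof}

Thus $w(S)$ is also the expected wait, under list scheduling, of an extra job inserted at a random position. In particular, adding a job of size zero to $S$ does not change $w(S)$. We now bound the effect of removing a job.

\begin{lemma}\label{lem:w}
Let $|S|=s\ge1$ and $k\in S$. Then
\begin{enumerate}
\item[\rm(i)] $w(S)\le\frac1{2m}\sum_{l\in S}d_l$;
\item[\rm(ii)] $w(S\setminus k)\le w(S)\le w(S\setminus k)+d_k$;
\item[\rm(iii)] if $k$ is a smallest job of $S$, then $w(S)-w(S\setminus k)\ge\frac{d_k}{2m}\big(1-\frac{m-1}{s}\big)$.
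\end{enumerate}
\end{lemma}
\begin{proof}
The right side of (i) is the value of the policy that chooses machines uniformly at random. So (i) follows from Lemma~\ref{lem:list}.

Freeze list scheduling for the sizes $d$ as a rule that maps each sequence of job names to the next machine. Let $\kappa_l\in[0,1]$ be the expected number of jobs placed behind $l$ on its machine, counting the probe, divided by $s+1$. For any sizes $d'$, the frozen rule is a blind policy of value $\sum_l\kappa_ld'_l$. Writing $w'$ for the value of list scheduling with sizes $d'$, Lemma~\ref{lem:list} yields
\begin{equation}\label{eq:super}
w'\ \le\ w(S)+\sum_{l\in S}\kappa_l(d'_l-d_l).
\end{equation}
Lowering $d_k$ to zero gives the first inequality of (ii). Exchanging the roles of these two size vectors gives the second.

For (iii), let $n_i$ be the number of jobs on machine $i$, counting the probe. As $\sum_i n_i=s+1$, convexity gives
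\[
\sum_{l\in S}\kappa_l\ =\ \frac1{s+1}\,\E\sum_i\binom{n_i}2\ \ge\ \frac{s+1-m}{2m}.
\]
Choose $l$ with $\kappa_l$ largest, so $\kappa_l\ge\frac{s+1-m}{2ms}$. Set $d'_l=0$ and, if $l\ne k$, set $d'_k=d_l$; leave the other sizes alone. The new sizes are those of $S\setminus k$ together with a zero. Since $d_l\ge d_k$ and $\kappa_k\le\kappa_l$, inequality~(\ref{eq:super}) gives
\[
w(S\setminus k)\ \le\ w(S)-\kappa_ld_l+\kappa_k(d_l-d_k)\ \le\ w(S)-\kappa_ld_k ,
\]
which proves (iii).
\qed
\end{proof}

\subsection{The Fairness of Prefix Schedules}
Label the jobs so that $d_1\le\dots\le d_n$, and let $n'=\max\{n-2m,0\}$. For $0\le K\le n'$, define the {\em prefix schedule} $\B^K$ as follows. Send jobs $1,\dots,K$, in this order, to independent uniformly random machines. Independently, list schedule the other jobs in random order on $m$ empty machines. On each machine, append the second schedule to the first. Put
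\[
x_K\ =\ \sum_{k=1}^K\frac{d_k}{m}\Big(1+\frac{m-1}{n-k}\Big).
\]

\begin{lemma}\label{lem:prefix}
Every job has $c_j(\B^K)\le\ell_j+x_K/2$. If $j\le K$, then also $c_j(\B^K)\le d_j+x_j$.
\end{lemma}
\begin{proof}
First let $j>K$, and write $S_k=\{k,\dots,n\}\setminus j$. Then
\[
c_j(\B^K)\ =\ d_j+\frac1m\sum_{k\le K}d_k+w(S_{K+1}).
\]
For $k\le K$, job $k$ is a smallest job of $S_k$ and $|S_k|=n-k$. So Lemma~\ref{lem:w}(iii) gives
\[
w(S_{K+1})\ \le\ w(J\setminus j)-\sum_{k\le K}\frac{d_k}{2m}\Big(1-\frac{m-1}{n-k}\Big).
\]
Together these yield $c_j(\B^K)\le\ell_j+x_K/2$.

Now let $j\le K$. Then $c_j(\B^K)=d_j+\frac1m\sum_{k<j}d_k$. This is at most $d_j+x_j$. It is also at most $c_j(\B^{j-1})$, which by the first case is at most $\ell_j+x_{j-1}/2\le\ell_j+x_K/2$.
\qed
\end{proof}

\subsection{The Efficacy of a Random Prefix}
It remains to choose $K$. We do so by means of a random threshold.

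\begin{lemma}\label{lem:xi}
There is a random variable $\xi\ge0$ with $\E\,\xi=\e$ such that, for all $x\ge0$,
\[
g(x)\ :=\ x\Pr[\xi\ge x]+\E\Big[\frac{1+\xi}{2}\,\mathbf 1_{\{\xi<x\}}\Big]\ \le\ \rho x .
\]
\end{lemma}
\begin{proof}
Let $\bar x=\frac{2\e}{1+\e}$ and $F(x)=(\rho-1)\big((1-x)^{-2}-1\big)$ on $[0,\bar x]$. This function increases from $0$ to $1$; let it be the distribution function of $\xi$. On this interval
\[
g'(x)\ =\ 1-F(x)+\frac{1-x}{2}F'(x)\ =\ \rho ,
\]
so $g(x)=\rho x$. Beyond $\bar x$ the function $g$ is constant. Finally $\frac{1+\E\xi}2=g(\bar x)=\rho\bar x=\frac{1+\e}2$.
\qed
\end{proof}

\begin{theorem}\label{thm:blind}
Let $0<\e<1$. On identical machines there is a mechanism $\B$, of efficacy ratio at most $\max\{\rho,2+\e\}$, such that $c_j(\B)\le(1+\e)\,c_j(\A)$ for every job $j$ and every blind policy $\A$. For $\e\le\frac3{20}$ the ratio is $\rho$, and this is best possible.
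\end{theorem}
\begin{proof}
Let $T=w(J)$. Lemma~\ref{lem:w} gives $T\le\frac D{2m}$ and $T\le\ell_j\le d_j+T$ for every $j$. The mechanism draws $\xi$ as in Lemma~\ref{lem:xi}, takes the largest $K\le n'$ with $x_K\le2T\xi$, and runs $\B^K$. By Lemma~\ref{lem:prefix},
\begin{equation}\label{eq:blindfair}
c_j(\B)\ \le\ \ell_j+\e T\ \le\ (1+\e)\ell_j .
\end{equation}
The fairness claim now follows from Lemma~\ref{lem:list}.

For efficacy, first take a job $j\le n'$. Then $n>2m$, so $T>0$. If $x_j\le2T\xi$, then $j\le K$ and $c_j(\B^K)\le d_j+x_j$. Otherwise $c_j(\B^K)\le\ell_j+T\xi\le d_j+T(1+\xi)$. Hence
\[
c_j(\B)\ \le\ d_j+2T\,g\Big(\frac{x_j}{2T}\Big)\ \le\ d_j+\rho x_j .
\]
There are at most $2m$ jobs $j>n'$, and by~(\ref{eq:blindfair}) each has $c_j(\B)\le d_j+(1+\e)\frac{D}{2m}$. Summing over all jobs,
\begin{equation}\label{eq:sum}
c(\B)\ \le\ (2+\e)D+\rho\sum_{j\le n'}x_j .
\end{equation}
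The optimal social cost is $c(\A^*)=\sum_k d_k\lceil\frac{n-k+1}m\rceil$; see~\cite[Theorem 4]{NTV22}. For $k\le n'$ we have $n'-k+1=n-k+1-2m\le n-k$. Therefore
\[
\sum_{j\le n'}x_j
\ =\ \sum_{k\le n'}\frac{d_k}{m}\Big(1+\frac{m-1}{n-k}\Big)(n'-k+1)
\ \le\ \sum_{k\le n'}d_k\Big(\frac{n-k}{m}-1\Big)
\ \le\ c(\A^*)-D .
\]
Substituting in~(\ref{eq:sum}) gives $c(\B)\le(2+\e)D+\rho\,(c(\A^*)-D)\le\max\{\rho,2+\e\}\,c(\A^*)$.

If $\e\le\frac3{20}$ then $\rho>\frac{11}5>2+\e$. Since $\A^f$ is a blind policy, Theorem~\ref{thm:lower} shows that no smaller ratio is possible.
\qed
\end{proof}

This mechanism uses the exact expectation $T$, and we make no claim about the time needed to compute it.

\section{Conclusion}
On identical machines, the price of $\e$-fairness is exactly $\frac{(1+\e)^2}{4\e}$ for all $0<\e<1$. The same factor suffices job by job, and on related machines. For $\e\le\frac3{20}$ it also suffices on unrelated machines and, for unweighted jobs on identical machines, against every blind policy.

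We have not determined the price for larger $\e$ in these last two settings. Example I shows that the job-by-job answer on unrelated machines must eventually change, but it does not settle the unweighted social cost. It also remains open whether Theorem~\ref{thm:blind} has a job-by-job version.

\end{document}
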